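# Limits to the sharing of information in hierarchical species sampling processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hierarchical nonparametric priors are used because they share information across populations. We determine how much they can share when $N$ species labels, drawn from $d$ arbitrary discrete distributions, are predicted sequentially under Kullback–Leibler loss. Every hierarchical species sampling prior with one shared root has cumulative risk at least $c\mathcal H-C(\kappa+d)\log N$, whatever its weights and hyperpriors. Here $\kappa$ is of the order of the expected number of species. The functional $\mathcal H$ is a discrepancy between the expected counts and a rank-one array, in which an excess costs at most one unit and a deficit is paid in full. The hierarchical Pitman–Yor process with a beta hyperprior on its discount has risk $O((\mathcal H+\kappa)\log N)$ at every truth. Up to these logarithms and remainders it is therefore as good as any prior in the class. The hierarchical Dirichlet process is not, under any hyperprior, and we identify the larger functional that governs it. Finally, we exhibit nearly identical populations whose similarity no prior in the class can exploit, and a modified prior that exploits it.

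*Keywords:* Bayesian nonparametrics, Borrowing of strength, Hierarchical processes, Oracle inequality, Partition probability function, Prediction, Species sampling.

*AMS Classification:* 62G05; 62C20; 60G57.

## 1 Introduction

Hierarchies of discrete random measures are a standard model for grouped data, such as the words in a collection of documents or the species found at several sites. The hierarchical Dirichlet process [21] and the hierarchical Pitman–Yor process [20] are the best known examples. Camerlenghi, Lijoi, Orbanz and Prünster [3] derived the partition law and the posterior for a general class of such priors. See [2, 5, 9] for extensions. Two beliefs motivate this work: that hierarchies share information across populations, and that going beyond the Dirichlet process improves the way they do so. Both are usually discussed through properties of the prior, such as correlations and cluster counts.

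Frequentist results are few. Nguyen [16] proved posterior concentration of the Dirichlet base measure, with a resulting gain for individual groups, when the groups are generated by a Dirichlet hierarchy. Contraction rates for boosted hierarchical Dirichlet mixtures are given in [4]. Outside the Bayesian literature, purpose-built estimators are known to exploit similarity among tasks [7], including discrete distributions that differ in a few entries [11]. To our knowledge, no earlier result identifies the similarities that the whole class of hierarchical priors can exploit, or a member of the class that exploits all of them.

This paper answers both questions for the sequential prediction of directly observed species, with priors that have one shared root. The bounds are nonasymptotic and hold at every vector of true discrete distributions. Upper and lower bounds agree up to a factor $\log N$ and an additive remainder, which reflects the cost of learning one pooled distribution and a few numbers per population.

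### 1.1 Sequential prediction of species

Let $p_i=(p_{i,j})_{j\ge1}$, $i=1,\dots,d$, be unknown distributions on a countable set of species. Population $i$ supplies $N_i\ge1$ observations, and $N=\sum_iN_i\ge2$. The observations $X_t\sim p_{i_t}$ are independent and arrive in an arbitrary fixed order $i_1,\dots,i_N$.

At time $t$ the possible outcomes are the species already seen, in any population, and the outcome "new species". Let $P_t$ be their true conditional distribution and $\hat P_t$ a prediction based on the past. The risk is

$$\mathcal R=\sum_{t=1}^N\mathbb E\,\mathrm{KL}(P_t\,\|\,\hat P_t).$$

For the priors $Q$ considered below, the Bayesian prediction is a ratio of consecutive values of the partially exchangeable partition probability function (pEPPF) of [3]. Write $\Pi$ for the pEPPF evaluated at the partition induced by $X_1,\dots,X_N$, and $o_t$ for the $P_t$-probability of the realized outcome. The ratios telescope, so

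$$\mathcal R(Q)=\mathbb E\log\frac{\prod_to_t}{\Pi}.\tag{1}$$

Cumulative risk is a classical measure of Bayesian performance [1]. For prediction on unknown alphabets see [17].

### 1.2 Outline

Section 2 defines the priors and three measures of heterogeneity. Section 3 gives the lower bound for the whole class, and Section 4 gives priors that attain it. The Dirichlet case is settled in Section 5. Section 6 describes a limitation common to the class and a remedy. Proofs are in the appendix.

Throughout, $c$ and $C$ are positive constants that may change from line to line. They are universal in the lower bounds on risk. In the upper bounds they depend only on the fixed ingredients of the prior.

## 2 Hierarchical priors and heterogeneity

### 2.1 Hierarchical species sampling priors

Let $P_0$ be a non-atomic probability measure. We call $Q$ *hierarchical* if it is the law of $(\tilde p_1,\dots,\tilde p_d)$, where

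$$\tilde p_0=\sum_h\pi_{0,h}\delta_{Y_{0,h}}+\Big(1-\sum_h\pi_{0,h}\Big)P_0,\qquad
\tilde p_i=\sum_h\pi_{i,h}\delta_{Y_{i,h}}+\Big(1-\sum_h\pi_{i,h}\Big)\tilde p_0.\tag{2}$$

The sub-probability vectors $\pi_0,\dots,\pi_d$ have an **arbitrary joint law**. Given them, the $Y_{0,h}$ are i.i.d. from $P_0$. Given also $\tilde p_0$, the $Y_{i,h}$ with $i\ge1$ are i.i.d. from $\tilde p_0$.

The class contains the hierarchical Pitman–Yor (PY) processes and the hierarchical normalized random measures with independent increments (NRMIs) of [3], with any hyperpriors on their weights. It also contains the models of [2] and the normalized models of [5]. It does not cover trees in which subsets of populations share intermediate nodes.

We use the Chinese restaurant franchise description of (2). A customer of population $i$ sits at table $h$ with probability $\pi_{i,h}$, and sits alone with the remaining probability. Each table then receives a species drawn independently from $\tilde p_0$.

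### 2.2 Measures of heterogeneity

Let $\lambda_{i,j}=N_ip_{i,j}$ and $\lambda_{\bullet j}=\sum_i\lambda_{i,j}$, and set

$$\kappa_i=\sum_j(1\wedge\lambda_{i,j}),\qquad\kappa=\sum_j(1\wedge\lambda_{\bullet j}).$$

The expected number of species in the pooled sample lies between $(1-e^{-1})\kappa$ and $\kappa$. The same holds for sample $i$ and $\kappa_i$. Thus $\sum_i\kappa_i$ counts the parameters to be learned without sharing, and $\kappa$ counts those to be learned under complete pooling.

Define the asymmetric loss

$$\phi(\lambda,\mu)=\begin{cases}1\wedge(\sqrt\lambda-\sqrt\mu)^2,&\lambda\ge\mu,\\ (\sqrt\lambda-\sqrt\mu)^2,&\lambda<\mu.\end{cases}$$

With infima over sub-probability vectors $\beta$ and numbers $w_i\in[0,N_i]$, let

$$\begin{aligned}
\mathcal H&=\inf_{\beta,w}\sum_{i,j}\phi(\lambda_{i,j},w_i\beta_j),\\
\mathcal D&=\inf_\beta\sum_i\min\Big\{\kappa_i,\ \sum_j\big(\sqrt{\lambda_{i,j}}-\sqrt{N_i\beta_j}\big)^2\Big\},\\
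\mathcal I&=\inf_{\beta,w}\sum_{i,j}1\wedge\big(\sqrt{\lambda_{i,j}}-\sqrt{w_i\beta_j}\big)^2.
\end{aligned}$$

Then $\mathcal I\le\mathcal H\le\mathcal D\le\sum_i\kappa_i$.

In $\mathcal D$, each population is either pooled entirely or learned separately. In $\mathcal I$, an analogue of the ideal risk of [6], the choice is made species by species. In $\mathcal H$, a species may leave the common background at unit cost only if it is *more* abundant than the background predicts.

## 3 A lower bound for all hierarchical priors

**Theorem 1.** *For all $p_1,\dots,p_d$ and every hierarchical prior $Q$,*

$$\mathcal R(Q)\ \ge\ c\,\mathcal H-C(\kappa+d)\log N.$$

The bound holds at each truth, even if the law of the weights in (2) is chosen with knowledge of that truth and of the sample sizes.

The asymmetry in $\phi$ comes from the seating plan. Small tables spread their mass in proportion to the root, and a large table adds mass to one species. No table removes mass. The main work in the proof is to show that tables of intermediate size do not help: whenever they shift the counts usefully, they also make them detectably overdispersed.

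**Remark 1.** Since $\mathcal H\le d\kappa$, Theorem 1 is informative only when $d$ is large compared with $\log N$. This is also the only regime in which $\sum_i\kappa_i$ can exceed $\kappa$ by more than a logarithmic factor. We have not optimized the constants.

## 4 Priors that attain the bound

In all upper bounds the root is $\tilde p_0\sim\mathrm{PY}(\sigma_0,\theta_0;P_0)$, with fixed $\sigma_0\in[0,1)$ and $\theta_0>0$.

### 4.1 Hierarchical Pitman–Yor processes

Let $Q_{\rm PY}$ be the prior under which $\tilde p_i\mid\tilde p_0,\sigma\overset{\rm iid}{\sim}\mathrm{PY}(\sigma,\theta;\tilde p_0)$. Here $\theta\ge0$ is fixed, and $\sigma$ has a fixed beta distribution, independent of $\tilde p_0$.

**Theorem 2.** *For all $p_1,\dots,p_d$,*

$$\mathcal R(Q_{\rm PY})\le C(\mathcal H+\kappa)\log N.$$

*Consequently, for every hierarchical prior $Q$,*

$$\mathcal R(Q_{\rm PY})\le C\log N\,\big\{\mathcal R(Q)+(\kappa+d)\log N\big\}.$$

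A single standard prior thus competes with the entire class (2), at all truths simultaneously.

**Remark 2.** The bound also controls estimation. Let $h^2(p,q)=\int(\sqrt{dp}-\sqrt{dq})^2$. The posterior mean of $\tilde p_{i_t}$ before time $t$ has squared distance at most $2\,\mathrm{KL}(P_t\|\hat P_t)+3P_t(\text{new})$ from $p_{i_t}$. Let $\hat p_i$ average these posterior means over the times with $i_t=i$. Convexity gives $\sum_iN_i\,\mathbb Eh^2(\hat p_i,p_i)\le2\mathcal R+3\kappa$.

### 4.2 Hierarchical NRMIs

The mechanism behind Theorem 2 is the availability of a few large atoms on top of a nearly diffuse background. It does not require power-law growth of the number of tables. Write $\mathrm{NRMI}(\varrho,\alpha,\tilde p_0)$ for the normalization of a completely random measure with intensity $\varrho(s)\,ds\,\alpha\,\tilde p_0(dx)$.

**Theorem 3.** *Suppose $\int\varrho=\infty$, $\int(s+s^2)\varrho(s)\,ds<\infty$ and $\varrho(s)\ge as^{-b}$ for $s\ge1$, with $a,b>0$. Let $\alpha$ be independent of $\tilde p_0$, with density at least $ax^{-b}$ for $x\ge1$. If $\tilde p_i\mid\tilde p_0,\alpha\overset{\rm iid}{\sim}\mathrm{NRMI}(\varrho,\alpha,\tilde p_0)$, then for all $p_1,\dots,p_d$*

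$$\mathcal R\le C(\mathcal H+\kappa+d)\log N.$$

An example is $\varrho(s)=s^{-1}(1+s)^{-3}$, whose small jumps behave like those of the gamma process. The role of its tail parallels that of heavy tails in global–local shrinkage [19].

### 4.3 Adaptation

Let all $N_i=n$. Let $\mathcal P(k,s,\delta)$ be the set of vectors $(p_1,\dots,p_d)$ supported on a common set of at most $k$ species and satisfying

$$h\big(p_i,\ v_i\beta+(1-v_i)q_i\big)\le\delta,\qquad i=1,\dots,d,$$

for some $v_i\in[0,1]$ and probability vectors $\beta,q_i$ on that set, each $q_i$ having at most $s$ atoms. This is a decomposition into common and idiosyncratic parts, as in [15].

**Theorem 4.** *Let $2\le s\le k\le n/16$, $\delta\ge0$ and $R^*=k+d\min\{k,\,s+n\delta^2\}$. Every prediction rule has maximal risk at least $cR^*$ over $\mathcal P(k,s,\delta)$. The maximal risk of $Q_{\rm PY}$ is at most $CR^*\log N$.*

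Hence $Q_{\rm PY}$ is minimax up to a factor $\log N$, without knowledge of $k$, $s$ or $\delta$.

## 5 Hierarchical Dirichlet processes

**Theorem 5.** *Let $Q$ be a hierarchical prior under which, given $\tilde p_0$ and positive random variables $\theta_1,\dots,\theta_d$, the $\tilde p_i$ are independent Dirichlet processes with parameters $\theta_i\tilde p_0$. The following hold for all $p_1,\dots,p_d$.*

*(i) Whatever the joint law of $(\pi_0,\theta_1,\dots,\theta_d)$,*

$$\mathcal R(Q)\ge c\,\mathcal D-C(\kappa+d)\log N.$$

*If $\theta_i\le N_i$ almost surely for all $i$, then $\mathcal D$ may be replaced by $\sum_i\kappa_i$.*

*(ii) Suppose the root is as in Section 4, and $\theta_1,\dots,\theta_d$ are i.i.d., independent of the root, with density at least $ax^{-b}$ for $x\ge1$. Then $\mathcal R(Q)\le C(\mathcal D+\kappa+d)\log N$.*

The gap between $\mathcal D$ and $\mathcal H$ can be polynomial.

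**Example 1.** Take $d=k$ populations on $k$ species, with $N_i=k^2$. Let $p_{i,j}=(1+\mathbb 1\{j=i\})/(k+1)$, so that each population doubles one species. Here $\kappa=\kappa_i=k$.

The uniform $\beta$ with $w_i=k^3/(k+1)$ gives $\mathcal H\le k$. For $k\ge3$ the vectors $(\sqrt{\lambda_{i,j}})_j$ are at mutual squared distance at least $k/4$. All but one are therefore at squared distance at least $k/16$ from any given vector, so $\mathcal D\ge k(k-1)/16$.

Thus $\mathcal R(Q_{\rm PY})=O(k\log k)$, while for large $k$ every prior in Theorem 5 has risk at least $ck^2=c\sum_i\kappa_i$. One enriched species per population is enough to defeat Dirichlet sharing.

## 6 Beyond the hierarchical class

Reversing the perturbation in Example 1 defeats every hierarchical prior.

**Example 2.** Take $d=k\ge200$ and $N_i=k^2$, and let $p_i$ be uniform on $\{1,\dots,k\}\setminus\{i\}$. The off-diagonal expected counts equal $\lambda=k^2/(k-1)$. The uniform $\beta$ with $w_i=k^2$ gives $\mathcal I\le2k$. We claim that $\mathcal H\ge k^2/200$.

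Suppose that $\mu_{i,j}=w_i\beta_j$ has smaller cost. Call $(i,j)$ good if $i\ne j$ and $\phi(\lambda,\mu_{i,j})<1$, in which case $\mu_{i,j}\in[\lambda/2,2\lambda]$. At most $k^2/100$ pairs are not good. Hence, for at least $k/2$ indices $i$, both row $i$ and column $i$ contain at least $3k/4$ good pairs.

For each such $i$ there are $j,l$ with $(i,j)$, $(l,i)$ and $(l,j)$ all good. Then $\mu_{i,i}=\mu_{i,j}\mu_{l,i}/\mu_{l,j}\ge\lambda/8$. Since $\phi(0,\mu)=\mu$, the diagonal alone costs at least $k^2/16$, a contradiction.

By Theorem 1, every hierarchical prior has risk at least $ck^2$ for large $k$.

The obstruction disappears if a population may damp some atoms of the root, in the spirit of compound and thinned random measures [10, 13]. Keep $\sigma$, $\theta$ and $\tilde p_0$ as in $Q_{\rm PY}$. Given these, let the $\xi_{i,h}$ be i.i.d., equal to $1$ with probability $\sigma$ and otherwise uniform on $(0,1)$. Define $Q_{\rm damp}$ by

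$$\tilde q_i=\frac{\sum_h\xi_{i,h}\pi_{0,h}\delta_{Y_{0,h}}}{\sum_h\xi_{i,h}\pi_{0,h}},\qquad\tilde p_i\mid\tilde q_i,\sigma\overset{\rm ind}{\sim}\mathrm{PY}(\sigma,\theta;\tilde q_i).$$

**Theorem 6.** *For all $p_1,\dots,p_d$, $\ \mathcal R(Q_{\rm damp})\le C(\mathcal I+\kappa)\log N$.*

Since $\mathcal I\le\mathcal H$, this prior keeps the guarantees of Theorem 2. In Example 2 its risk is $O(k\log k)$.

## A Proofs

### A.1 Reduction to a finite alphabet

Let $J=\{j:\lambda_{\bullet j}\ge1\}$, and call the other species *rare*. Then

$$|J|+\sum_{j\notin J}\lambda_{\bullet j}=\kappa\in[1,N].$$

Restricting all sums over species to $J$ lowers each of $\mathcal H$, $\mathcal D$ and $\sum_i\kappa_i$ by at most $\kappa$, as one sees by taking $\beta_j=0$ outside $J$.

Put $\bar X_t=X_t$ if $X_t\in J$, and $\bar X_t=0$ otherwise. Let $P$ be the probability mass function of $\bar X=(\bar X_t)_{t\le N}$.

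**Lemma 1.** *$\mathcal R(Q)$ and $\mathbb E\log\{P(\bar X)/\Pi\}$ are both infinite or differ by at most $C\kappa\log N$.*

*Proof.* Let $\mathcal T$ be the set of times at which $X_t$ is new or rare, so $\mathbb E|\mathcal T|\le\kappa$. Outside $\mathcal T$, the factor $o_t$ in (1) equals the $t$-th factor of $P(\bar X)$.

Let $u_t$ denote either factor. It is the conditional probability of the realized outcome among at most $N+1$ possibilities, so $\mathbb E(1/u_t)\le N+1$. Since $\log(1/u)\le2\log N+1/(N^2u)$,

$$0\le\mathbb E\sum_{t\in\mathcal T}\log(1/u_t)\le2\kappa\log N+2.\qquad\square$$

### A.2 Proof of Theorem 1

We first consider one population with $n$ customers and a finite alphabet. Under $E_p$, the counts $(n_j)$ are multinomial with means $\lambda_j=np_j$. Under $E_{\beta,r}$, they are

$$n_j=\sum_ar_a\mathbb 1\{Y_a=j\},$$

where $r=(r_a)$ is a fixed vector of table sizes summing to $n$ and the $Y_a$ are i.i.d. from $\beta$.

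The indicator vector of one categorical draw is negatively associated. This property is preserved by independent unions and by increasing functions of disjoint sets of coordinates [12]. Under both laws, therefore,

$$E\prod_jf_j(n_j)\le\prod_jEf_j(n_j)\tag{3}$$

whenever the $f_j\ge0$ are all nondecreasing or all nonincreasing.

For $\rho\ge1$ put $W(\rho)=\sum_a(r_a\wedge\rho)$ and $S(\rho)=\sum_a(r_a\wedge\rho)^2$. The next lemma uses the characteristic function method of [8].

**Lemma 2.** *If $\beta_j\le1/2$, then for every real $\lambda$*

$$q:=E_{\beta,r}\big[1\wedge(n_j-\lambda)^2/\rho^2\big]\ge\tfrac1{64}\big\{1\wedge\beta_jS(\rho)/\rho^2\big\}.$$

*Proof.* Let $Z$ be the difference of two independent copies of $n_j$. Then $E[1\wedge Z^2/\rho^2]\le4q$. For $0\le u\le1/\rho$ it follows that

$$8q\ge1-E\cos(uZ)\ge1-\exp\Big\{-\beta_j\sum_a(1-\cos ur_a)\Big\}.$$

Averaging over $u$ and using $1-z^{-1}\sin z\ge(1\wedge z^2)/7$, we find $u$ for which the sum is at least $S(\rho)/(7\rho^2)$. Finally, $1-e^{-x/7}\ge(1\wedge x)/8$. $\square$

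Let $A=2^{12}$, and let $\rho^*$ be the largest integer in $[1,n]$ with $S(\rho^*)\le AW(\rho^*)$. It exists because $S(1)=W(1)$. Let $\hat S(\rho)$ be the largest power of $4$ not exceeding $S(\rho)$.

The *type* of $r$ consists of the integer $w=W(\rho^*)\le n$ and the sequence $(\hat S(2^l))_{l\ge0}$. Consecutive terms of this sequence have ratio $1$ or $4$, and it is constant once $2^l\ge n$. Hence there are at most $2n^3$ types.

**Lemma 3.** *Given $p$, $\beta$ and a type, there is a positive function $F$ of the counts such that, for every $r$ of that type,*

$$E_pF\cdot E_{\beta,r}F^{-1}\le\exp\Big\{1-c\sum_j\phi(\lambda_j,w\beta_j)\Big\}.$$

*Proof.* Put $\mu_j=w\beta_j$ and $J_1=\{j:\lambda_j<\mu_j\}$. For $j$ with $\lambda_j>\mu_j$ and $\beta_j\le1/2$, put

$$e_j=\lambda_j-\mu_j,\qquad\gamma_j=1\wedge(e_j^2/\lambda_j)\ge\phi(\lambda_j,\mu_j).$$

Let $\rho_j$ be the smallest power of $2$ that is at least $2^{16}\sqrt{\lambda_j/\gamma_j}$, and let $\eta_j=\lambda_j/\rho_j^2$. Then

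$$2^{-34}\gamma_j\le\eta_j\le2^{-32}\gamma_j,\qquad\rho_j\ge2^{16}\lambda_j/e_j\ge1.\tag{4}$$

Place such a $j$ in $J_2$ if $\beta_j\hat S(\rho_j)\ge2^9\lambda_j$, and in $J_3$ otherwise. The three sets depend on $r$ only through its type.

Write $[z]$ for $z$ truncated to $[-1,1]$, and let $y_j=[(n_j-\lambda_j)/\rho_j]$. We construct one function $F$ for each set.

*Deficits.* Take $F=\exp(\sum_{J_1}b_jn_j)$ with $b_j=(\mu_j-\lambda_j)/(2A\mu_j)$. Then

$$\log E_pF\le\sum_{J_1}\lambda_j(b_j+b_j^2).$$

Replacing each $r_a$ by $r_a\wedge\rho^*$ can only increase $F^{-1}$. Using $e^{-x}\le1-x+x^2/2$ and $S(\rho^*)\le Aw$, we get

$$\log E_{\beta,r}F^{-1}\le\sum_{J_1}\mu_j(-b_j+Ab_j^2/2).$$

The two bounds add to at most $-\sum_{J_1}(\mu_j-\lambda_j)^2/(4A\mu_j)\le-\sum_{J_1}\phi(\lambda_j,\mu_j)/(4A)$.

*Overdispersion.* Take $F=\exp(\frac12\sum_{J_2}y_j^2)$. For $j\in J_2$ we have $E_py_j^2\le\eta_j$, while Lemma 2 gives $E_{\beta,r}y_j^2\ge8\eta_j$.

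The squared positive and negative parts of $y_j$ are monotone in $n_j$. By Cauchy–Schwarz and (3), under either law,

$$EF^{\pm1}\le\prod_{J_2}\Big(Ee^{\pm(y_j^+)^2}\,Ee^{\pm(y_j^-)^2}\Big)^{1/2}.$$

On $[0,1]$ we have $e^x\le1+2x$ and $e^{-x}\le1-x/2$. Hence $\log E_pF\le\sum_{J_2}\eta_j$ and $\log E_{\beta,r}F^{-1}\le-2\sum_{J_2}\eta_j$.

*Excess without overdispersion.* Take $F=\exp(-\sum_{J_3}y_j)$. For $j\in J_3$ let $n_j'=\sum_a(r_a\wedge\rho_j)\mathbb 1\{Y_a=j\}$. Since $\beta_jS(\rho_j)<2^{11}\lambda_j$, under $E_{\beta,r}$

$$\operatorname{Var}(n_j'/\rho_j)\le2^{11}\eta_j,\qquad\Pr(n_j\ne n_j')\le2^{11}\eta_j.$$

The mean of $n_j'$ is $\beta_jW(\rho_j)$. If $\rho_j\wedge n\le\rho^*$, this is at most $\mu_j$. Otherwise $W(\rho_j)<S(\rho_j)/A$ by the maximality of $\rho^*$, and the mean is below $\lambda_j/2$. In both cases (4) gives

$$\frac{\lambda_j-E_{\beta,r}n_j'}{\rho_j}\ge\frac{e_j}{2\rho_j}\ge2^{15}\eta_j=:\Delta_j.$$

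For all real $z$ we have $e^{[z]}\le1+z+2z^2$. Apply this with $z=(n_j'-E_{\beta,r}n_j')/\rho_j-\Delta_j$, noting that $y_j\le[z]$ when $n_j=n_j'$. Since $\Delta_j\le1/4$,

$$E_{\beta,r}e^{y_j}\le1-\Delta_j+2\Delta_j^2+5\cdot2^{11}\eta_j\le1-3\eta_j.$$

The same inequality gives $E_pe^{-y_j}\le1+2\eta_j$. By (3), $E_pF\cdot E_{\beta,r}F^{-1}\le\exp(-\sum_{J_3}\eta_j)$.

At most one species with positive loss lies outside $J_1\cup J_2\cup J_3$, and its loss is at most $1$. Choose the function belonging to the set with the largest total loss, and use (4). $\square$

We return to the franchise. Let $T$ be the seating of all customers, with prior probability $\Pr(T)$. Given $T$, the species served at its $L$ tables are exchangeable.

Suppose $T$ is compatible with the data, and the $K$ observed species occupy $\ell_1,\dots,\ell_K$ tables. At least $L!/(K!\prod_j\ell_j!)$ partitions of the tables have these block sizes. The conditional probability of the observed one is therefore at most

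$$\frac{K!\prod_j\ell_j!}{L!}\le(N+1)^{2K}\prod_j(\ell_j/L)^{\ell_j}.$$

Here we used that the multinomial law with probabilities $\ell_j/L$ has its mode at $(\ell_j)$ and at most $(L+1)^K$ support points. Merging the rare species can only increase the last product.

Let $\mathcal B$ be the set of empirical distributions of at most $N$ points on $J\cup\{0\}$, so $|\mathcal B|\le(N+1)^{\kappa+1}$. Let $M_{\beta,T}$ be the law of the sequence obtained by labelling the tables of $T$ independently from $\beta$. We have shown that

$$\Pi\le(N+1)^{2K}M(\bar X),\qquad M=\sum_{\beta\in\mathcal B}\sum_T\Pr(T)M_{\beta,T}.$$

Lemma 1, the bound $\mathbb EK\le\kappa$ and Jensen's inequality yield

$$\mathcal R(Q)\ge-2\log\sum_x\sqrt{P(x)M(x)}-C\kappa\log N.\tag{5}$$

Split $M$ into pieces $M_{\beta,\omega}$ according to $\beta$ and the vector $\omega$ of the $d$ types. There are at most $N^{C(\kappa+d)}$ pieces, each of mass at most one. We bound their affinities with $P$ as in the testing of convex hulls [14].

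For one piece, let $F$ be the product of the $d$ functions from Lemma 3. The populations are independent under $P$ and under each $M_{\beta,T}$. Hence

$$\Big(\sum_x\sqrt{PM_{\beta,\omega}}\Big)^2\le\sum_xPF\cdot\sum_x\frac{M_{\beta,\omega}}F\le\exp\Big\{d-c\sum_i\sum_{j\in J}\phi(\lambda_{i,j},w_i\beta_j)\Big\}\le e^{d-c(\mathcal H-\kappa)}.$$

Subadditivity of the square root in (5) completes the proof. $\square$

### A.3 Proof of Theorem 2

*Step 1: an approximating array.* Take any admissible $(w,\beta)$. Restrict $\beta$ to $J$, add $N^{-2}$ to each of its entries, and add $N^{-1}$ to each $w_i$. Keep the same symbols and put $\mu_{i,j}=w_i\beta_j$.

The additions raise the total mass of $\mu$ by at most $3$. Since $\sqrt\phi$ is $1$-Lipschitz in $\sqrt\mu$, the new cost on $J$ is at most twice the old cost plus $6$. The same holds for the losses in $\mathcal D$ and $\mathcal I$.

Let $S_i=\{j\in J:\sqrt{\lambda_{i,j}}-\sqrt{\mu_{i,j}}\ge1\}$. Let $J'$ consist of $J$ and the observed rare species, so $\mathbb E|J'|\le\kappa$. Extend $\beta$, and hence $\mu$, by setting $\beta_j=N^{-3}$ on $J'\setminus J$.

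Define $\nu_{i,j}=\lambda_{i,j}$ on $S_i$ and $\nu_{i,j}=\mu_{i,j}$ on $J'\setminus S_i$. Let $\bar\nu_i$ and $\bar\beta$ be the normalizations of $\nu_i$ and $\beta$ on $J'$. Then $\bar\beta_j\ge N^{-C}$, and

$$\bar\nu_i=v_0\bar\beta+\sum_{j\in S_i}v_j\delta_j\tag{6}$$

for a probability vector $v$ depending on $i$. In Steps 2 and 3 we show that

$$\Pi\ge N^{-CV}\prod_t\bar\nu_{i_t}(X_t),\qquad V=|J'|+\sum_i|S_i|.\tag{7}$$

*Step 2: the root.* Fix the data and identify $J'$ with $\{1,\dots,k\}$. List the root atoms in stick-breaking order. Then $\Pi$ is at least the prior probability that, for every $t$, customer $t$ receives the atom with index $X_t$.

The stick-breaking ratios are independent $\mathrm{Beta}(1-\sigma_0,\theta_0+j\sigma_0)$ variables [18]. With $R_j=1-x_1-\dots-x_j$, the first $k$ weights therefore have density

$$R_k^{\theta_0+k\sigma_0-1}\prod_{j=1}^k\frac{x_j^{-\sigma_0}}{R_{j-1}\,B(1-\sigma_0,\theta_0+j\sigma_0)}\ \ge\ c^kR_k^{\theta_0+k}.$$

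Let $\varepsilon=N^{-a_0}$ for a fixed $a_0\ge2$. The event

$$(1-2\varepsilon)\bar\beta_j\le\pi_{0,j}\le(1-\varepsilon)\bar\beta_j,\qquad j\le k,\tag{8}$$

has probability at least $N^{-Ck}$. Independently, $1-\sigma\in[N^{-2},2N^{-2}]$ with probability at least $N^{-C}$. Fix a root and a discount satisfying these conditions.

*Step 3: the seating.* Fix $i$ and write $n=N_i$. Expand $\prod_{t:i_t=i}\bar\nu_i(X_t)$ using (6). Each term assigns $m_0$ customers to the background and $m_j$ customers to $\delta_j$, for $j\in S_i$. Associate with it the seating in which background customers sit alone and the customers assigned to each $\delta_j$ share one table.

If this seating has $L$ tables, its probability is [18]

$$\frac{\prod_{l=1}^{L-1}(\theta+l\sigma)}{(\theta+1)_{n-1}}\prod_{j\in S_i:\,m_j\ge1}(1-\sigma)_{m_j-1}\ \ge\ \sigma^nN^{-C|S_i|}\,\frac{m_0!\prod_{j\in S_i}m_j!}{n!},\tag{9}$$

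where $(x)_m$ is the ascending factorial. For $m_0=n$ the inequality follows from $\theta+l\sigma\ge\sigma(\theta+l)$. Otherwise $L-1\ge m_0$, and it follows from $(\theta+1)_{n-1}\le n!\,(eN)^\theta$ and $(1-\sigma)_{m-1}\ge N^{-4}m!$.

The last fraction in (9) is at least $v_0^{m_0}\prod_jv_j^{m_j}$, because multinomial probabilities do not exceed one. By (8), a table receives atom $j$ with probability at least $(1-1/N)\bar\beta_j$. This supplies the factors $\bar\beta_j$ for background customers, and costs $N^{-C}$ for each other table.

At most $(N+1)^{|S_i|}$ terms give the same seating, since ambiguity arises only when $m_j\le1$. Sample $i$ thus has conditional probability at least

$$\{\sigma(1-1/N)\}^{N_i}N^{-C|S_i|}\prod_{t:i_t=i}\bar\nu_i(X_t).$$

Multiplying over $i$ proves (7).

*Step 4: the risk.* The total mass of $\nu_i$ is at most the deterministic number $Z_i=\sum_{j\in J}\nu_{i,j}+w_iN^{-2}\le CN$. Each rare observation has $\bar\nu_i$-probability at least $N^{-C}$. Lemma 1 and (7) therefore give

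$$\mathcal R\le C(\kappa+\mathbb EV)\log N+\sum_i\sum_{j\in J}\lambda_{i,j}\log\frac{\lambda_{i,j}Z_i}{\nu_{i,j}N_i}.$$

With $\Lambda_i=\sum_{j\in J}\lambda_{i,j}\le N_i$, we have $\Lambda_i\log(Z_i/N_i)\le Z_i-\Lambda_i$. We also have $\lambda_{i,j}\le N^4\nu_{i,j}$ and the elementary inequality

$$\lambda\log(\lambda/\nu)-\lambda+\nu\le C\{1+\log^+(\lambda/\nu)\}(\sqrt\lambda-\sqrt\nu)^2.$$

Hence

$$\mathcal R\le C\log N\,\Big\{\kappa+\mathbb EV+\sum_i\sum_{j\in J}\big(\sqrt{\lambda_{i,j}}-\sqrt{\nu_{i,j}}\big)^2\Big\}.\tag{10}$$

The expression in braces is at most $2\kappa+\sum_i\sum_{j\in J}\phi(\lambda_{i,j},\mu_{i,j})$. Taking the infimum proves the first assertion. The second follows from Theorem 1. $\square$

### A.4 Proof of Theorem 3

It suffices to replace the condition on $\sigma$ by $\alpha\in[N^3,2N^3]$, and to prove (9) with $N^{-C(|S_i|+1)}$ in place of $\sigma^nN^{-C|S_i|}$. This adds $d$ to $V$.

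By absorbing a constant into $\alpha$, assume $\int s\varrho(s)\,ds=1$. Put $\psi(u)=\int(1-e^{-us})\varrho(s)\,ds$ and $\tau_m(u)=\int s^me^{-us}\varrho(s)\,ds$. By the partition formula for NRMIs (see [3]), the seating in Step 3 has probability

$$\frac{\alpha^L}{\Gamma(n)}\int_0^\infty u^{n-1}e^{-\alpha\psi(u)}\tau_1(u)^{m_0}\prod_{j\in S_i:\,m_j\ge1}\tau_{m_j}(u)\,du.$$

Restrict the integral to $\alpha u\in[m_0+1,m_0+2]$. We have $\psi(u)\le u$. Jensen's inequality gives $\tau_1(u)\ge e^{-Cu}$, so $\tau_1(u)^{m_0}\ge c$. Integrating over $us\in[m,m+1]$ gives $\tau_m(u)\ge N^{-C}m!\,u^{-m}$ for $1\le m\le N$. The probability is therefore at least

$$N^{-C(|S_i|+1)}\,\frac{\prod_{j\in S_i}m_j!}{n!}\int_{m_0+1}^{m_0+2}x^{m_0-1}e^{-x}\,dx.$$

By Stirling's formula, the last integral is at least $N^{-C}m_0!$. $\square$

### A.5 Proof of Theorem 4

On $\mathcal P(k,s,\delta)$ we have $\kappa\le k$. The choice $w_i=0$ gives $\mathcal H\le dk$, and $w_i=nv_i$ gives $\mathcal H\le d(s+n\delta^2)$. Theorem 2 yields the upper bound.

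For the lower bound we use Assouad's method. Let $p_i$ be the average of the uniform distribution on $k$ species and a distribution $q_i$. The latter puts masses $(1\pm\epsilon)/m$ on the two members of each of $m/2$ disjoint pairs, with independent uniform signs for different pairs. For a small constant $c_0$, consider three choices:

1. $m=2\lfloor k/2\rfloor$ and $\epsilon^2=c_0m/N$, with the same signs in all populations.
2. $m=2\lfloor k/2\rfloor$ and $\epsilon^2=c_0\min\{\delta^2,m/n\}$, with signs independent across populations.
3. $m=2\lfloor s/2\rfloor$ and $\epsilon^2=c_0m/n$, with signs independent across populations.

All these vectors lie in $\mathcal P(k,s,\delta)$. Flipping one sign produces a Kullback–Leibler divergence of at most $8\epsilon^2/m$ per affected observation. For small $c_0$, the laws of the whole sample then differ by at most $1/4$ in total variation.

The flip changes $\sqrt{p_{i,j}}$ by at least $\epsilon/\sqrt{8m}$ for a species $j$ of the pair. After $n/2$ draws from population $i$, that species is unseen with probability at most $e^{-n/(4k)}\le e^{-4}$. At any later time $t$ with $i_t=i$, the two-point bound therefore shows that

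$$\mathbb 1\{j\text{ seen}\}\Big(\sqrt{\hat P_t(j)}-\sqrt{p_{i,j}}\Big)^2$$

has mean at least $c\epsilon^2/m$, averaged over the signs.

Sum over the pairs and use $\mathrm{KL}\ge h^2$. Then sum over these times to obtain an average risk of at least $cN\epsilon^2$. The three choices give $ck$, $cd\min\{k,n\delta^2\}$ and $cds$, whose maximum is at least $cR^*$. $\square$

### A.6 Proof of Theorem 5

Let $\mathrm{NB}(a,z)$ have mass function $(a)_xz^x(1-z)^a/x!$.

**Lemma 4.** *Let $f$ be the Poisson$(\lambda)$ mass function, let $g$ be that of $\mathrm{NB}(a,z)$, and let $\mu=az/(1-z)$. Then $\sum_x\sqrt{f(x)g(x)}$ is at most $e^{-c(\sqrt\lambda-\sqrt\mu)^2}$ if $z\le1/2$, and at most $e^{-c(1\wedge\lambda)}$ if $z\ge1/2$.*

*Proof.* Let $z\le1/2$. For $|u|\le1/8$, the generating functions give $\log E_ge^{ux}\le\mu(u+3u^2)$ and $\log E_fe^{-ux}\le\lambda(-u+u^2)$. Apply Cauchy–Schwarz with $u=(\lambda-\mu)/\{8(\lambda\vee\mu)\}$.

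Let $z\ge1/2$. We must show that $h^2(f,g)\ge c(1\wedge\lambda)$. If $\lambda\le1/8$, then $g(2)\ge g(1)/4$ and $f(2)\le f(1)/16$. Hence

$$\big(\sqrt{g(2)}-\sqrt{f(2)}\big)-\tfrac12\big(\sqrt{g(1)}-\sqrt{f(1)}\big)\ge\tfrac14\sqrt{f(1)},$$

which suffices.

If $\lambda>1/8$, let $m=\lceil\sqrt\lambda\rceil$. Then $f\ge c/m$ on the integers of $[\lfloor\lambda\rfloor,\lfloor\lambda\rfloor+3m]$. Suppose $h^2(f,g)$ is below a sufficiently small universal constant. Averaging over $m$ disjoint triples gives an $x$ such that $G=\log(g/f)$ has modulus at most $1/100$ at $x$, $x+m$ and $x+2m$.

The increments $G(y+1)-G(y)=\log\{z(a+y)/\lambda\}$ are increasing, so $a+x\le4\lambda$. But then

$$G(x+2m)-2G(x+m)+G(x)=\sum_{l=0}^{m-1}\log\Big(1+\frac m{a+x+l}\Big)\ge m\log\Big(1+\frac1{5m}\Big)\ge\frac16,$$

a contradiction. $\square$

*Part (i).* Given the concentrations, the seatings are independent. Each has the Ewens law $\Pr_\theta(T_i)=\theta^L\prod_a(r_a-1)!/(\theta)_n$, where $\theta=\theta_i$ and $n=N_i$.

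Truncate $\theta$ to $[1,N^2]$ and round it down to a multiple $\theta'$ of $1/N$. Then $\Pr_\theta\le eN\Pr_{\theta'}$. Indeed, the ratio is at most $n$ for $\theta<1$, and at most $e$ otherwise.

Consequently $M$ in (5) is at most $N^{Cd}$ times a sum of at most $N^{C(\kappa+d)}$ laws, each with fixed $\beta$ and fixed concentrations $\theta_i\ge1$. Under each of these laws the samples are independent Pólya sequences, so affinities can be computed from the counts.

The counts of sample $i$ are independent $\mathrm{NB}(\theta_i\beta_j,z_i)$ variables conditioned to sum to $N_i$, where $z_i=N_i/(N_i+\theta_i)$. Their unconditional means are $N_i\beta_j$. The true counts are independent Poisson variables conditioned in the same way. By Stirling's formula, both conditioning events have probability at least $c/N$.

Lemma 4 now bounds the affinity for sample $i$ by

$$N^C\exp\Big\{-c\sum_{j\in J}(1\wedge\lambda_{i,j})\Big\}\quad\text{if }\theta_i\le N_i,$$

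and otherwise by

$$N^C\exp\Big\{-c\sum_{j\in J}\big(\sqrt{\lambda_{i,j}}-\sqrt{N_i\beta_j}\big)^2\Big\}.$$

Multiply over $i$ and apply (5). If $\theta_i\le N_i$ almost surely, only the first case occurs.

*Part (ii).* Follow A.3, starting from $w_i=N_i$ and any $\beta$.

For a population charged the second term in $\mathcal D$, take $\nu_i=\mu_i$ and $\theta_i\in[N^2,2N^2]$. All its customers then sit alone with probability at least $e^{-1}$.

For any other population, take $\nu_{i,j}=\lambda_{i,j}$ on $J$ and $\theta_i\in[1,2]$. Seat its customers at one table per species. If it has $K_i$ species with counts $m_j$, this seating has probability at least

$$\frac{\prod_j(m_j-1)!}{(N_i+1)!}\ge N^{-CK_i}\prod_{t:i_t=i}\bar\nu_i(X_t).$$

Labelling the tables costs a further $N^{-CK_i}$.

Thus (7) holds with $V=|J'|+d+\sum K_i$, the sum running over populations of the second kind. Since $\mathbb EK_i\le\kappa_i$, (10) gives the result. $\square$

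### A.7 Proof of Theorem 6

Follow A.3, and also let $D_i=\{j\in J:\sqrt{\mu_{i,j}}-\sqrt{\lambda_{i,j}}\ge1\}$. Put $x_{i,j}=(\lambda_{i,j}+1)/\mu_{i,j}\in[N^{-C},1]$ on $D_i$, and $x_{i,j}=1$ elsewhere. On $D_i$ redefine $\nu_{i,j}=\lambda_{i,j}+1$. Then (6) holds with $\bar\beta$ replaced by

$$\bar\beta^{(i)}_j=\frac{x_{i,j}\bar\beta_j}{\sum_lx_{i,l}\bar\beta_l}\ge N^{-C}.$$

In Step 2 require also that $\xi_{i,j}=1$ on $J'\setminus D_i$ and $\xi_{i,j}\in[(1-\varepsilon)x_{i,j},x_{i,j}]$ on $D_i$. Since $d|J'|\le2N^2$ and $1-\sigma\in[N^{-2},2N^{-2}]$, this has conditional probability at least $N^{-C(1+\sum_i|D_i|)}$.

On this event and (8), the measure $\tilde q_i$ gives atom $j$ mass at least

$$\frac{(1-3\varepsilon)x_{i,j}\bar\beta_j}{\sum_lx_{i,l}\bar\beta_l+2\varepsilon}\ge(1-1/N)\,\bar\beta^{(i)}_j,$$

provided $a_0$ is a large enough constant.

Step 3 now applies with $\bar\beta^{(i)}$ and proves (7) with $V=|J'|+\sum_i(|S_i|+|D_i|)$. Each entry of $D_i$ contributes at most $1$ to the double sum in (10). Taking the infimum over $(w,\beta)$ completes the proof. $\square$
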